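# When KOALA Converges: Exact Schedule Conditions for Kalman Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

KOALA trains a model by feeding minibatch losses to a Kalman filter. Its original convergence theorem assumes that all minibatch gradient norms lie between two positive constants $g$ and $G$, and asserts that the limiting gradient norm is at most $g$. We show that this assertion fails even on a convex problem with two samples, and we replace it with necessary and sufficient conditions for convergence to a zero gradient. Let $\varepsilon_k$ be the gap to the target risk and $Q_k$ the state noise, both nonincreasing. KOALA converges almost surely on all smooth, lower-bounded, finite-variance problems if and only if $\sum_k\varepsilon_k(\sqrt{Q_k}+1/k)=\infty$ and $\sum_k\varepsilon_kQ_k<\infty$. No bound on the gradients is needed. Under a mild regularity condition on the schedule, we also obtain the exact conditions when the noise has only a moment of order $p\in(1,2)$. A valid schedule then exists if and only if $p>\sqrt5-1$. The positive results include rates and cover the momentum variant.

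## 1 Introduction

Stochastic gradient descent (SGD) converges because its gradient estimates are unbiased and its step sizes average out the noise. Adaptive optimizers complicate this picture. When a step size is computed from the gradient that it multiplies, the update is biased, and small steps alone do not remove the bias.

KOALA (Davtyan et al. 2022) is an optimizer of this kind, with the posterior covariance of a Kalman filter acting as a step size. Theorem 1 of that paper concerns the vanilla method, KOALA-V, with constant state noise. It assumes
$$g\le|\nabla\hat L_k|\le G,\qquad \sum_k\varepsilon_k=\infty,\qquad\sum_k\varepsilon_k^2<\infty,$$
and states that the risk $\hat L(x_k)$ converges and that $\limsup_k|\nabla\hat L(x_k)|\le g$.

In this paper we determine which schedules make KOALA converge. An update can only be biased if it reduces the covariance, and the covariance is replenished only by the state noise. Too much state noise therefore lets the bias accumulate, while too little makes the method stall. We quantify both effects exactly.

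**We make the following contributions:** 1) We give necessary and sufficient schedule conditions for $\nabla\hat L(x_k)\to0$ and convergence of the risk, without $g$, $G$ or square summability of $\varepsilon_k$; 2) We cover infinite-variance noise and identify the threshold $p=\sqrt5-1$; 3) We obtain almost sure rates; 4) We extend sufficiency and the rates to the momentum variant KOALA-M; 5) We refute the original statement for both of its target risks, and prove a valid bound for constant state noise.

## 2 Prior Work

**Kalman filtering.** Ollivier (2018) relates the extended Kalman filter to the natural gradient, and de Vilmarest and Wintenberger (2021) analyze it for generalized linear models. Xia, Davtyan and Favaro (2025) extend KOALA with a richer covariance model. The closest later analysis of KOALA is by Abdi et al. (2026). They prove finite-horizon guarantees for a fading-memory, full-matrix version in policy optimization, with bounded stochastic gradients and an assumed uniform bound on the covariance. We study the original scalar and $2\times2$ recursions and need neither bound.

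**Almost sure convergence.** We use the supermartingale method of Robbins and Siegmund (1971) and an excursion argument in the spirit of Bertsekas and Tsitsiklis (2000). The passage from weighted summability to little-$o$ rates follows Sebbouh, Gower and Defazio (2021) and Liu and Yuan (2022). Nguyen et al. (2026) relate noise moments to admissible deterministic step sizes.

**Adaptive methods.** Reddi, Kale and Kumar (2018) show that down-weighting large gradients can make Adam move in the wrong direction. Our two-sample example uses this mechanism. Comparing an adaptive step with a predictable one and telescoping the error is standard for AdaGrad (Ward, Wu and Bottou 2019). Jin, Wang and Wang (2024) prove almost sure convergence of AdaGrad-Norm and RMSProp under finite variance.

**Heavy tails.** Liu (2026) proves convergence of AdaGrad for $p>4/3$. Jin et al. (2026) find a transition at $p=6/5$ for Adam. Jiang (2027) shows that $6/5$ is the exact threshold for the averaged squared gradient of AdaGrad-Norm under i.i.d. additive noise. Jiang bounds the bias by Hölder's inequality, as we do in (7), and the last two papers also use rare large gradients to drive an optimizer uphill. Their thresholds concern different algorithms and an averaged criterion. Here we characterize last-iterate convergence in terms of two free schedules, for a step size that can both grow and shrink.

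## 3 Risk Minimization with KOALA

Write $f\doteq\hat L$ for the empirical risk on $\mathbb R^n$ and $\hat L_k$ for the minibatch risk. At the predicted state $\hat x_k$, set
$$h_k\doteq\nabla\hat L_k(\hat x_k),\qquad \mu_k\doteq\nabla f(\hat x_k).$$
Unless stated otherwise, the target risk is the additive one, $\hat L_k^{\rm target}=\hat L_k(\hat x_k)-\varepsilon_k$. The measurement noise $R>0$ is constant. Dividing all covariances by $R$ leaves the iterates unchanged, so we take $R=1$.

### 3.1 Vanilla Dynamics

KOALA-V starts from deterministic $x_0$ and $P_0>0$. It predicts $\hat x_k=x_{k-1}$ and $\hat P_k=P_{k-1}+Q_k$, and then updates
$$w_k=\frac1{1+\hat P_k|h_k|^2},\qquad P_k=w_k\hat P_k,\qquad x_k=\hat x_k-\varepsilon_kP_kh_k. \tag{1}$$

### 3.2 Momentum Dynamics

KOALA-M adds a velocity $v_k$, a momentum rate $\kappa\in(0,1)$ and a covariance $\left(\begin{smallmatrix}P_k&P^c_k\\P^c_k&P^v_k\end{smallmatrix}\right)$. Written out, its prediction is
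$$\begin{aligned}\hat x_k&=x_{k-1}+v_{k-1},&\hat P_k&=P_{k-1}+2P^c_{k-1}+P^v_{k-1}+Q_k,\\ \hat P^c_k&=\kappa(P^c_{k-1}+P^v_{k-1}),&\hat P^v_k&=\kappa^2P^v_{k-1}+Q^v_k.\end{aligned}$$
Its update consists of (1) and
$$P^c_k=w_k\hat P^c_k,\qquad P^v_k=\hat P^v_k-w_k(\hat P^c_k)^2|h_k|^2,\qquad v_k=\kappa v_{k-1}-\varepsilon_kP^c_kh_k .$$
We take $v_0=0$, $P^c_0=0$, $P^v_0\ge0$ and deterministic $0\le Q^v_k\le CQ_k$. KOALA-V is the special case $P_0^v=0$, $Q_k^v\equiv0$.

### 3.3 Modeling the Gradient Noise

Let $(h_k)$ be adapted to a filtration $(\mathcal F_k)$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. For $p\in(1,2]$, call a problem **$p$-admissible** if $f$ is bounded below, $\nabla f$ is $M$-Lipschitz for some $M$, and for some $\sigma>0$
$$\mathbb E_kh_k=\mu_k,\qquad \mathbb E_k|h_k|^p\le\sigma^pU(\hat x_k)^p,\qquad U\doteq\sqrt{1+f-\inf f}. \tag{2}$$

Since $|\nabla f|^2\le2M(f-\inf f)$, this includes all unbiased noise with a bounded conditional $p$-th moment. It also includes, with $p=2$, fresh uniform minibatches from any finite dataset whose losses are bounded below and have Lipschitz gradients. To see this, apply the same inequality to each loss. As in Bertsekas and Tsitsiklis (2000), the law of the noise may depend on the past.

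## 4 Convergence Analysis

A **schedule** is a pair of deterministic nonincreasing sequences $\varepsilon_k>0$ and $Q_k\ge0$. We say that the method **converges** if, almost surely, $f(x_k)$ has a finite limit and $\nabla f(x_k)\to0$. Consider the conditions
$$\Gamma_N\doteq\sum_{k\le N}\varepsilon_k\big(Q_k^{2/(2+p)}+k^{-2/p}\big)\to\infty, \tag{C1}$$
$$\sum_k\varepsilon_kQ_k^{p/2}<\infty, \tag{C2}$$
$$\sum_k\varepsilon_k^{2p/(2-p)}<\infty\qquad\text{(no condition if }p=2). \tag{C3}$$

For $p<2$, condition (C1) forces $Q_k>0$. In that case we call the schedule **regular** if $\varepsilon_kQ_k^{-\nu}$ is eventually monotone, in either direction, where $\nu=\frac{p(2-p)}{2(3p-2)}$. All schedules of the form $k^{-a}\log^b(k+1)$ are regular. For $p=2$ every schedule counts as regular.

**Theorem 1.** *Fix $p\in(1,2]$, $P_0>0$ and a schedule.*

*(i) If KOALA-V converges on every $p$-admissible problem, then (C1)–(C3) hold.*

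*(ii) If (C1)–(C3) hold and the schedule is regular, then KOALA-V and KOALA-M converge on every $p$-admissible problem, and*
$$\min_{k\le N}|\nabla f(\hat x_k)|^2=o(1/\Gamma_N)\quad\text{almost surely.}$$

*Proof.* Part (ii) is proved in Appendix B and part (i) in Appendix C. ∎

**Corollary 1 (finite variance).** *KOALA-V converges on every $2$-admissible problem if and only if*
$$\sum_k\varepsilon_k\big(\sqrt{Q_k}+1/k\big)=\infty\qquad\text{and}\qquad\sum_k\varepsilon_kQ_k<\infty.$$

This is the case $p=2$ of Theorem 1. It has three notable consequences.

- For any nonincreasing $\varepsilon_k$ with $\sum_k\varepsilon_k=\infty$, the choice $Q_k=(\sum_{j\le k}\varepsilon_j)^{-2}$ works. This gives the conclusion sought by Davtyan et al. with $0$ in place of $g$.
- With a constant gap $\varepsilon_k\equiv\varepsilon$, the exact condition is $\sum_kQ_k<\infty$.
- A constant gap with $Q_k=1/(k\log^2(k+1))$ gives the rate $o(\log N/\sqrt N)$, without knowledge of $M$ or $\sigma$. The exponent $1/2$ is that of the finite-horizon lower bound of Arjevani et al. (2023).

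**Corollary 2 (heavy tails).** *If $p\le\sqrt5-1$, no schedule makes KOALA-V converge on all $p$-admissible problems. The single schedule*
$$Q_k=1/k,\qquad\varepsilon_k=k^{-(3-\sqrt5)/2}$$
*makes both variants converge on all $p$-admissible problems, for every $p\in(\sqrt5-1,2]$.*

*Proof.* If $p\le\sqrt5-1$, then $2/(2+p)\ge p/2$ and $\sum_k k^{-2/p}<\infty$, so (C2) contradicts (C1). If $p>\sqrt5-1$, then $\frac2{2+p}<\frac{\sqrt5-1}2<\frac p2$, which gives (C1) and (C2). Also $\frac{2-p}{2p}<\frac{3-\sqrt5}2$, which gives (C3). ∎

## 5 Ablations

We now examine what happens when an ingredient of Theorem 1 is removed.

**Impact of each condition.** If (C1) fails, KOALA-V can stall where the gradient is bounded away from zero. If (C2) or (C3) fails, it can drive the risk to $+\infty$. Appendix C produces each failure with probability at least $1/2$, in one dimension, with $|f'|\le1$ and $\mathbb E_k|h_k|^p\le3^p$.

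**Constant state noise.** A constant $Q>0$ cannot satisfy both (C1) and (C2). The gradient bounds of the original theorem do not prevent failure.

**Proposition 1.** *Fix $Q_k\equiv Q>0$, $g>0$ and positive $\varepsilon_k$ with $\sum_k\varepsilon_k=\infty$ and $\sum_k\varepsilon_k^2<\infty$. There is a two-sample problem with a smooth, convex, lower-bounded risk and with $g\le|\nabla\hat L_k|\le G$ everywhere, on which KOALA-V behaves as follows.*

*(a) With the additive target, $f(x_k)\to\infty$ and $\lim_k|f'(x_k)|>g$, with probability tending to one as $x_0\to\infty$.*

*(b) With the multiplicative target $(1-\varepsilon_k)\hat L_k(\hat x_k)$ and $\varepsilon_k\le1$, we have $\lim_k|f'(x_k)|>g$ for every $x_0\ge0$.*

*Proof.* Choose $G>\max\{3g,(1+Qg^2)/(Qg)\}$. Let $\ell_1(0)=0$, with $\ell_1'=g$ on $(-\infty,-1]$, $\ell_1'=G$ on $[0,\infty)$, and $\ell_1'$ affine in between. Let $\ell_2(x)=-gx$. Draw one of the two losses uniformly and independently at each step. Then $f=(\ell_1+\ell_2)/2$ has the stated properties, and $f'=(G-g)/2>g$ on $[0,\infty)$.

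(a) We have $\hat P_k\ge Q$ and $P_k\le h_k^{-2}$. Hence, while $x_{k-1}\ge0$, we have $x_k-x_{k-1}\ge\varepsilon_kY_k$, where $Y_k=-1/G$ for the first sample and $Y_k=Qg/(1+Qg^2)$ for the second. The $Y_k$ are i.i.d. with positive mean. The martingale $\sum_k\varepsilon_k(Y_k-\mathbb EY_k)$ is bounded in $L^2$, so it converges. By Kolmogorov's inequality it stays above $-x_0$ with probability $1-O(x_0^{-2})$. On that event, $x_k\ge0$ for all $k$ and $x_k\to\infty$.

(b) If $x_{k-1}\ge0$, the sampled loss equals $h_kx_{k-1}$. Hence $x_k=(1-\varepsilon_kP_kh_k^2)x_{k-1}\ge0$. ∎

What does hold for constant $Q$ is an averaged bound, governed by $Q$ rather than $g$.

**Proposition 2.** *Run KOALA-V on an admissible problem with $|h_k|\le G$, $Q_k\equiv Q>0$, $\varepsilon_k\downarrow0$ and $\sum_k\varepsilon_k=\infty$. Then*
$$\limsup_{N\to\infty}\frac{\sum_{k\le N}\varepsilon_k\mathbb E|\mu_k|^2}{\sum_{k\le N}\varepsilon_k}\le G^3\sqrt Q .$$

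*Proof.* Since $P_k^2|h_k|^2\le\hat P_k-P_k$, smoothness gives
$$f(x_k)-f(x_{k-1})\le-\varepsilon_k\hat P_k\langle\mu_k,h_k\rangle+\varepsilon_k(G^2+M\varepsilon_k/2)(P_{k-1}-P_k+Q).$$
Taking expectations and summing by parts yields
$$\sum_{k\le N}\varepsilon_k\mathbb E[\hat P_k|\mu_k|^2]\le(G^2Q+o(1))\sum_{k\le N}\varepsilon_k.$$
Finally, $\hat P_k$ dominates the deterministic orbit of $\hat P_1$ under the increasing bounded map $y\mapsto Q+y/(1+G^2y)$. This orbit converges to the positive root of $G^2y(y-Q)=Q$, which is at least $\sqrt Q/G$. ∎

**Choice of the target risk.** The proof of Proposition 1(b) applies to any sequence $Q_k$, so decaying state noise does not repair the multiplicative target. A delayed version does work. Theorem 1(ii) remains true with the gap $\chi_k\varepsilon_k$, where $\chi_k$ is $\mathcal F_{k-1}$-measurable and lies in a fixed compact subset of $(0,\infty)$. An example is the previous minibatch risk, clipped to such an interval. Indeed, the proofs of Lemmas 1–4 below do not use the state update, and in Section B.4 the factor $\chi_k$ only changes constants.

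## 6 Conclusions

The convergence of KOALA-V is decided by three explicit series. Under finite variance this characterizes all nonincreasing schedules. Under heavy tails it characterizes all regular ones, and the threshold $\sqrt5-1$ holds without regularity. Necessity is meant in the worst case over admissible problems, so a particular dataset may allow other schedules. We do not address necessity for KOALA-M, the online estimates of $Q_k$ and $R_k$, or the layer-wise approximation.

# Supplementary Material

## A Standard Tools

The positive constants $c,C$ do not depend on the time index and may change from line to line.

**(F1) Robbins–Siegmund.** Let $V_k\ge0$ be adapted and let $\alpha_k,\zeta_k\ge0$ be predictable. Suppose that $\mathbb E_kV_k\le(1+\alpha_k)V_{k-1}-\zeta_k$ and $\sum_k\alpha_k<\infty$ a.s. Then a.s. $V_k$ converges to a finite limit and $\sum_k\zeta_k<\infty$.

**(F2) Conditional summability.** If $X_k\ge0$ is adapted and $\sum_k\mathbb E_kX_k<\infty$ a.s., then $\sum_kX_k<\infty$ a.s.

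**(F3) Concentration.** If $X_k\in[0,b]$ is adapted, then each of the following statements has probability at least $1-e^{-t}$:
$$\forall N:\ \sum_{k\le N}X_k\le2\sum_{k\le N}\mathbb E_kX_k+bt,\qquad\qquad\forall N:\ \sum_{k\le N}X_k\ge\frac12\sum_{k\le N}\mathbb E_kX_k-bt .$$
This is Ville's inequality for the exponential supermartingales obtained from $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

**(F4) Abel summation.** If $\sum_{k\le N}y_k\le C$ for all $N$ and $\lambda_k\ge0$ is nonincreasing, then $\sum_{k\le N}\lambda_ky_k\le C\lambda_1$.

**(F5) Abel–Dini.** If $y_k>0$ has partial sums $S_k\to\infty$, then $\sum_ky_kS_k^{-\gamma}$ converges exactly when $\gamma>1$.

## B Proof of Sufficiency

We treat KOALA-M, which includes KOALA-V, under the hypotheses of Theorem 1(ii). Write $U_k=U(\hat x_k)$.

### B.1 The Covariance Budget

Set $\bar\kappa=(1+\kappa)/2$, $Q_0=1+Q_1$ and $\bar Q_k=\max_{0\le j\le k}\bar\kappa^{k-j}Q_j$. This sequence is positive and nonincreasing, and $\bar Q_k\ge\max\{Q_k,\bar\kappa\bar Q_{k-1}\}$. Bounding the maximum by a sum shows that, for $\gamma>0$ and nonincreasing $\lambda_k\ge0$,
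$$\sum_k\lambda_k\bar Q_k^\gamma\le C_\gamma\Big(\lambda_1+\sum_{k\ge1}\lambda_kQ_k^\gamma\Big). \tag{3}$$
In particular, (C2) gives $\sum_k\varepsilon_k\bar Q_k^{p/2}<\infty$, and hence $\sum_k\varepsilon_k\bar Q_k<\infty$.

**Lemma 1.** *There is a deterministic $C$ such that $0\le P^c_k\le C\bar Q_k$ and $Q_k\le\hat P_k-P_{k-1}\le C\bar Q_k$.*

*Proof.* The $2\times2$ covariance follows an ordinary Kalman recursion with observation row $(|h_k|,0)$, so it remains positive semidefinite. Thus $P^v_k\ge0$, and $P_k^c\ge0$ by induction. Moreover,
$$\frac{P^v_k}{\bar Q_k}\le\frac{\kappa^2}{\bar\kappa}\,\frac{P^v_{k-1}}{\bar Q_{k-1}}+C,\qquad\frac{P^c_k}{\bar Q_k}\le\frac\kappa{\bar\kappa}\,\frac{P^c_{k-1}+P^v_{k-1}}{\bar Q_{k-1}} .$$
Both ratios stay bounded because $\kappa<\bar\kappa$. The formula for $\hat P_k$ gives the second claim. ∎

Define the exponents and deterministic scales
$$\rho=\frac{3p-2}{2p}\in(\tfrac12,1],\qquad r=\frac1{2\rho}\in[\tfrac12,1),\qquad u_k=\bar Q_k^{1-p/2},\qquad J_k=u_k^{r-1}\bar Q_k=\bar Q_k^{pr}.$$
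Note that $J_k^\rho=\bar Q_k^{p/2}$. Define also the predictable quantities
$$\theta_k=\mathbb E_k(1-w_k),\qquad d_k=\hat P_k\theta_k=\mathbb E_k(\hat P_k-P_k),$$
$$D_k=(\hat P_k+u_k)^{r-1}d_k,\qquad e_k=J_k^\rho+2D_k^\rho .$$

**Lemma 2.** *Almost surely, $\sum_k\varepsilon_k(d_k+e_k)<\infty$.*

*Proof.* Lemma 1 gives $\sum_{k\le N}(\hat P_k-P_k-C\bar Q_k)\le P_0$. By (F4), $\mathbb E\sum_k\varepsilon_kd_k<\infty$.

Next let $\phi_k(y)=(y+u_k)^r$. This function is concave in $y$, nonincreasing in $k$, and has slope at most $ru_k^{r-1}$. Hence
$$r(\hat P_k+u_k)^{r-1}(\hat P_k-P_k)\le\phi_k(\hat P_k)-\phi_k(P_k)\le\phi_{k-1}(P_{k-1})-\phi_k(P_k)+CJ_k .$$
By (F4) and (3), every deterministic nonincreasing $\lambda_k>0$ satisfies
$$\sum_k\lambda_kQ_k^{pr}<\infty\quad\Longrightarrow\quad\mathbb E\sum_k\lambda_kD_k<\infty. \tag{4}$$

It remains to show that $\sum_k\varepsilon_kD_k^\rho<\infty$. For $p=2$ we have $\rho=pr=1$, and we take $\lambda_k=\varepsilon_k$. For $p<2$, Young's inequality gives
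$$\varepsilon_kD_k^\rho\le\lambda_kD_k+(\varepsilon_k\lambda_k^{-\rho})^{1/(1-\rho)}. \tag{5}$$
Observe that $\nu=pr-p/2=pr(1-\rho)$ and $1/(1-\rho)=2p/(2-p)$. Regularity leaves two cases.

- Suppose $\varepsilon_kQ_k^{-\nu}$ is eventually nonincreasing. Take it as $\lambda_k$, after modifying finitely many terms. Then both $\lambda_kQ_k^{pr}$ and the last term of (5) eventually equal $\varepsilon_kQ_k^{p/2}$, which is summable by (C2).
- Suppose it is eventually nondecreasing. Take $\lambda_k=1$. Then $Q_k^{pr}\le C\varepsilon_kQ_k^{p/2}$ is summable by (C2), and the last term of (5) is summable by (C3).

In both cases (4) and (5) finish the proof. ∎

### B.2 The Budget Controls the Bias

Put $m_k=\mathbb E_k[w_kh_k]$, $b_k=\mu_k-m_k$ and $\underline P_k=\min\{\hat P_k,u_k\}$.

**Lemma 3.** *There is a deterministic $C$ such that*
$$-\hat P_k\langle\mu_k,m_k\rangle\le-\tfrac12\hat P_k|m_k|^2+CU_k^2e_k,\qquad\underline P_k|\mu_k|^2\le2\hat P_k|m_k|^2+CU_k^2e_k. \tag{6}$$

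*Proof.* We drop the index $k$. We have $b=\mathbb E_k[(1-w)h]$ with $0\le1-w\le1$, and $\hat Pw^2|h|^2\le1-w$. Hölder's and Jensen's inequalities therefore give
$$|b|\le\sigma U\theta^{1-1/p},\qquad\hat P|m|^2\le\theta. \tag{7}$$

Let $s=2-2/p\le\rho$ and $z=\underline P\theta/\bar Q$. Since $y(y+u)^{r-1}$ increases in $y$, we have $D\ge(2u)^{r-1}\underline P\theta\ge Jz/2$. Since $u^{1-s}\bar Q^s=J^\rho$,
$$\underline P\theta^s=\underline P^{\,1-s}(\bar Qz)^s\le J^\rho z^s\le J^\rho(1+z^\rho)\le e .$$
Thus $\underline P|b|^2\le\sigma^2U^2e$, which proves the second inequality in (6).

For the first, start from $-\hat P\langle\mu,m\rangle\le-\hat P|m|^2+\hat P|b||m|$. If $\hat P\le u$, the last term is at most $\frac12\hat P|m|^2+\frac12\underline P|b|^2$. If $\hat P>u$, then $D\ge\hat P^r\theta/2$, and (7) gives
$$\hat P|b||m|\le\sigma U\hat P^{1/2}\theta^\rho\le2\sigma UD^\rho\le\sigma U^2e .\qquad∎$$

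### B.3 The Covariance Does Not Collapse

**Lemma 4.** *Suppose that $\bar U=\sup_kU_k<\infty$ a.s. Then a.s. there are random constants $c,C\in(0,\infty)$ such that*
$$\sum_{k\le N}\varepsilon_k\underline P_k\ge c\,\Gamma_N-C\quad\text{for all }N.$$

*Proof.* We treat the two parts of $\Gamma_N$ separately.

*The state-noise part.* Let $t_k=Q_k^{2/(2+p)}$ and $y_k=\min\{\hat P_k,t_k\}$. Since $2/(2+p)\ge1-p/2$, we have $y_k\le C\underline P_k$. Define
$$\psi_k(y)=\varepsilon_kt_k^{-p/2}(t_k-y)_+,$$
with $\psi_k=0$ if $t_k=0$. This potential is uniformly bounded, and nonincreasing in both $y\ge0$ and $k$.

If $\hat P_k\le t_k$, the prediction step lowers the potential by at least $\varepsilon_kt_k^{-p/2}Q_k=\varepsilon_kt_k$. The update step raises it by $X_k=\psi_k(P_k)-\psi_k(\hat P_k)$, which is nonnegative and uniformly bounded. Telescoping gives
$$\sum_{k\le N}\varepsilon_kt_k\mathbf 1\{\hat P_k\le t_k\}\le\psi_1(P_0)+\sum_{k\le N}X_k .$$

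Since $\min\{P_k,t_k\}\ge y_k/(1+y_k|h_k|^2)$, for $t_k>0$ we have
$$X_k\le\varepsilon_kt_k^{-p/2}y_k\min\{1,y_k|h_k|^2\}\le\varepsilon_ky_k|h_k|^p .$$
By (2) and (F3), $\sum_{k\le N}X_k\le2(\sigma\bar U)^p\sum_{k\le N}\varepsilon_ky_k+C$ for all $N$, with $C$ a.s. finite. On the remaining indices, where $\hat P_k>t_k$, we have $t_k=y_k$. Therefore
$$\sum_{k\le N}\varepsilon_kt_k\le C+C\sum_{k\le N}\varepsilon_k\underline P_k .$$

*The part $k^{-2/p}$.* For $p<2$ this part is summable. For $p=2$ we have $u_k=1$, so $1/\underline P_{k+1}\le(1+\underline P_k|h_k|^2)/\underline P_k$. The product
$$\prod_{k\le N}\frac{1+\underline P_k|h_k|^2}{1+\underline P_k\mathbb E_k|h_k|^2}$$
is a nonnegative martingale, hence a.s. bounded. With $K=\sigma^2\bar U^2$ and $T_N=\sum_{k\le N}\underline P_k$, it follows that $1/\underline P_{N+1}\le Ce^{KT_N}$. Consequently $e^{KT_{N+1}}-e^{KT_N}\ge K/C$, and so $T_N\ge K^{-1}\sum_{k\le N}1/k-C$. Applying (F4) with weights $\varepsilon_k$ completes the proof. ∎

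### B.4 Proof of Theorem 1(ii)

**Convergence of the risk.** The function $U$ is $\Lambda$-Lipschitz with $\Lambda=\sqrt{M/2}$. Set
$$V_k=U(\hat x_{k+1})+\frac{\Lambda\kappa}{1-\kappa}|v_k| .$$
Using $\hat x_{k+1}=x_k+v_k$ and Lemma 1,
$$V_k\le U(x_k)+\frac\Lambda{1-\kappa}|v_k|\le U(x_k)+\frac{\Lambda\kappa}{1-\kappa}|v_{k-1}|+C\varepsilon_k\bar Q_k|h_k| .$$
Concavity of the square root gives $U(x_k)\le U_k+(f(x_k)-f(\hat x_k))/(2U_k)$. Smoothness and $P_k^2|h_k|^2\le\hat P_k-P_k$ give
$$\mathbb E_kf(x_k)-f(\hat x_k)\le-\varepsilon_k\hat P_k\langle\mu_k,m_k\rangle+\tfrac M2\varepsilon_k^2d_k .$$
Combining these bounds with (6) and $1\le U_k\le V_{k-1}$, we obtain
$$\mathbb E_kV_k\le\big(1+C\varepsilon_k(e_k+d_k+\bar Q_k)\big)V_{k-1}-\frac{\varepsilon_k\hat P_k|m_k|^2}{4U_k}.$$
By Lemma 2 and (F1), almost surely $V_k$ converges, $\bar U<\infty$, and
$$\sum_k\varepsilon_k\hat P_k|m_k|^2<\infty,\qquad\sum_k\varepsilon_k\underline P_k|\mu_k|^2<\infty. \tag{8}$$
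The second sum is finite by the first, by (6) and by Lemma 2.

By (F2), $\sum_k\varepsilon_k\bar Q_k|h_k|<\infty$, and hence $\sum_k|v_k|<\infty$. Thus $U(\hat x_k)$ converges and $x_k-\hat x_{k+1}\to0$. It follows that $f(x_k)$ converges.

**Convergence of the gradient.** Fix a rational $\eta>0$. If $|\mu_k|\ge\eta$, then by (7) either $|m_k|\ge\eta/2$ or $\theta_k\ge(\eta/(2\sigma\bar U))^{p/(p-1)}$. So (8) and Lemma 2 give
$$\sum_k\mathbf 1\{|\mu_k|\ge\eta\}\,\varepsilon_k\hat P_k<\infty. \tag{9}$$
We have $\mathbb E_k[P_k|h_k|]\le\sigma\bar U\hat P_k$. Together with (F2) and $\sum_k|v_k|<\infty$, this yields
$$\sum_k\mathbf 1\{|\mu_k|\ge\eta\}\,|\hat x_{k+1}-\hat x_k|<\infty .$$
Lemma 4 and (C1) give $\sum_k\varepsilon_k\hat P_k=\infty$. By (9), $|\mu_l|<\eta$ for infinitely many $l$. Comparing $\mu_k$ with $\mu_l$ for the first such $l\ge k$ gives
$$|\mu_k|\le\eta+M\sum_{j\ge k}\mathbf 1\{|\mu_j|\ge\eta\}\,|\hat x_{j+1}-\hat x_j| .$$
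Hence $\limsup_k|\mu_k|\le\eta$ for every rational $\eta>0$. So $\mu_k\to0$, and $\nabla f(x_k)\to0$.

**Rate.** For $N>N_0$,
$$\min_{k\le N}|\mu_k|^2\sum_{N_0<k\le N}\varepsilon_k\underline P_k\le\sum_{k>N_0}\varepsilon_k\underline P_k|\mu_k|^2 .$$
By Lemma 4, $\limsup_N\Gamma_N\min_{k\le N}|\mu_k|^2$ is at most $1/c$ times the right-hand side. By (8), the right-hand side vanishes as $N_0\to\infty$. ∎

## C Proof of Necessity

All examples are one-dimensional and concern KOALA-V. We specify $h_k$ directly. It is the gradient at $x_{k-1}$ of the conditionally unbiased risk $\hat L_k(x)=f(x)+(h_k-\mu_k)x$.

### C.1 Failure of (C1)

Let $f(x)=\sqrt{1+x^2}$ and $\pi_k=\min\{1,\hat P_k\}^{p/2}$. Set $h_k=\mu_k+\xi_k$, where $\xi_k=\pm2\pi_k^{-1/p}$ with conditional probability $\pi_k/2$ each, and $\xi_k=0$ otherwise. Then $\mathbb E_k|h_k|^p\le3^p$.

When $\xi_k\ne0$ we have $|h_k|\ge\max\{1,\hat P_k^{-1/2}\}$, so $w_k\le1/2$. If $\hat P_k\ge1$ this happens surely, so $P_k\le1$ for all $k\ge1$. Thus $\hat P_k$ is uniformly bounded, and $\mathbb E_k(1-w_k)\ge c\hat P_k^{p/2}$. No constant in this subsection depends on $x_0$.

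By Jensen's inequality, $\alpha_k=\mathbb E\hat P_k$ satisfies $\alpha_{k+1}\le\alpha_k-c\alpha_k^{1+p/2}+Q_{k+1}$. Put $s_k=Q_k^{2/(2+p)}+k^{-2/p}$ and $z_k=\alpha_k+s_k$. Since $s_k$ is nonincreasing,
$$z_{k+1}\le z_k-cz_k^{1+p/2}+Cs_k^{1+p/2}.$$
The function $\Phi(z)=\int_1^zy^{-p/2}dy$ is concave and $z_k\ge s_k$, so
$$\Phi(z_{k+1})-\Phi(z_k)\le-cz_k+Cs_k .$$
Moreover, $-\Phi(z_{N+1})\le-\Phi((N+1)^{-2/p})\le C\sum_{k\le N}k^{-2/p}$. Summing gives $\sum_{k\le N}\alpha_k\le C\sum_{k\le N}s_k$ for every $N$.

If (C1) fails, (F4) yields
$$\mathbb E\sum_k|x_k-x_{k-1}|\le3\sum_k\varepsilon_k\alpha_k\le B,$$
with $B$ finite and independent of $x_0$. Start from $x_0=2B+1$. By Markov's inequality, with probability at least $1/2$ we have $x_k\ge1$, and hence $f'(x_k)\ge1/\sqrt2$, for all $k$. ∎

### C.2 A Two-Point Oracle

Let $\omega_k$ be i.i.d. uniform on $(0,1)$. For $\pi\in(0,1/2]$ put $\delta=\pi^{1-1/p}$ and $H=2\pi^{-1/p}$. Given $\mu_k\in[0,\delta]$ and a predictable $y\in[0,\delta]$, the **$(\pi,y)$-oracle** returns
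$$h_k=H\quad\text{if }\omega_k\le\frac{\mu_k+y}{H+y},\qquad h_k=-y\quad\text{otherwise.}$$
Its mean is $\mu_k$. The threshold is at most $2\delta/H=\pi$. Hence $\mathbb E_k|h_k|^p\le1+2^p\le3^p$, and $h_k=-y$ whenever $\omega_k>\pi$.

The value $-y$ moves the iterate to the right. The value $H$ moves it to the left by at most $\varepsilon_k/H$, because $P_k\le H^{-2}$.

### C.3 Failure of (C3)

Let $p<2$ and suppose that $S_k=\sum_{j\le k}\varepsilon_j^{2p/(2-p)}\to\infty$. With $\rho=(3p-2)/(2p)<1$, define
$$\pi_k=c\,\varepsilon_k^{2p/(2-p)}S_k^{-1/\rho},\qquad\delta_k=\pi_k^{1-1/p}.$$
Both sequences are nonincreasing. By (F5), we can choose $c$ so that $\sum_k\pi_k\le1/2$, while
$$\sum_k\varepsilon_k\pi_k^\rho=c^\rho\sum_k\varepsilon_k^{2p/(2-p)}/S_k=\infty.$$

Put $c_0=(1/P_0+1/2)^{-1}$ and $X_k=c_0\sum_{j\le k}\varepsilon_j\sqrt{\pi_j}$. Let $\psi=\delta_k$ on $[X_{k-1},X_k)$. Then $\int\psi=c_0\sum_k\varepsilon_k\pi_k^\rho=\infty$, and in particular $X_k\to\infty$. Define $f=0$ on $(-\infty,0]$ and
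$$f'(x)=\min\{1,x\}\int_x^{x+1}\psi(t)\,dt\qquad(x\ge0).$$
Then $f'$ is Lipschitz, $f(x)\to\infty$ as $x\to\infty$, and $0\le f'\le\delta_k$ on $[X_{k-1},\infty)$.

Start from $x_0=0$. Use the $(\pi_k,\sqrt{\pi_k})$-oracle when $x_{k-1}\ge X_{k-1}$, which is allowed since $\sqrt{\pi_k}\le\delta_k$. Otherwise set $h_k=\mu_k$.

With probability at least $1/2$, $\omega_k>\pi_k$ for all $k$. On this event, induction gives $h_k=-\sqrt{\pi_k}$ and $1/P_k\le1/P_{k-1}+\pi_k$, hence $P_k\ge c_0$ and $x_k\ge X_k$. Therefore $f(x_k)\to\infty$. ∎

### C.4 Failure of (C2)

Suppose that $\sum_k\varepsilon_kQ_k^{p/2}=\infty$. By Section C.3 we may assume (C3). For $p<2$, monotonicity then gives $\varepsilon_k\le Ck^{-(2-p)/(2p)}$. We construct a sequence of ramps of infinite total height, and make the iterate climb one ramp per stage.

**Stages.** Put
$$\tilde Q_k=Q_k\Big(1+\sum_{j\le k}\varepsilon_jQ_j^{p/2}\Big)^{-2/p}\le Q_k.$$
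This sequence is positive and decreases to zero. By (F5), $\sum_k\varepsilon_k\tilde Q_k^{p/2}=\infty$. Define
$$q_i=2^{-i},\qquad I_i=\{k\ge2^{i/4}:q_i\le\tilde Q_k<2q_i\},\qquad a_i=q_i^{p/2}\sum_{k\in I_i}\varepsilon_k .$$
The $I_i$ are disjoint finite intervals, ordered in time. The restriction $k\ge2^{i/4}$ removes at most $\sum_i\varepsilon_12^{i/4}(2q_i)^{p/2}<\infty$ from the divergent series. Hence $\sum_ia_i=\infty$.

Call $i$ a *stage* if $i\ge i_0$ and $a_i\ge i^{-2}$. For any $i_0$, the sum of $a_i$ over stages is infinite.

**Parameters of a stage.** Write $q=q_i$, and let $\varepsilon^\circ$ be the first value of $\varepsilon_k$ on $I_i$. Define a window length
$$n=\lfloor q^{-p/2}\rfloor\ \text{ if }p<2,\qquad n=\lfloor q^{-2/3}\rfloor\ \text{ if }p=2.$$
Take $\pi=1/n$, so that $\delta=n^{1/p-1}$ and $H=2n^{1/p}$. Set
$$A=\frac{\delta qn^2}4,\qquad W=\frac1n\sum_{k\in I_i}\varepsilon_k,\qquad\ell=\frac{AW}{64}.$$
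Then
$$n^2q\delta^2\le1,\qquad\delta\ell=\frac{n^{2/p-1}q^{1-p/2}a_i}{256}\ge\frac{a_i}{512}. \tag{10}$$

The quantities $H$, $1/\delta$ and $AH=qn^{1+2/p}/2$ grow exponentially in $i$. Also $nq^{p/2}\varepsilon^\circ\le C2^{-ci}$. For $p=2$ this follows from $nq\le q^{1/3}$. For $p<2$ it follows from the decay of $\varepsilon_k$ and the restriction $k\ge2^{i/4}$. Hence $W/\varepsilon^\circ=a_i/(nq^{p/2}\varepsilon^\circ)$ also grows at least exponentially along the stages. We can therefore fix $i_0\ge2$ so that every stage satisfies
$$n\ge2,\qquad AH\ge32,\qquad H\ge(17i+2)\varepsilon^\circ,\qquad W\ge16(i+1)\varepsilon^\circ,\qquad\ell\ge8. \tag{11}$$

**The risk.** Starting at $0$, assign consecutive intervals $[z,z+\ell]$ to the stages. On each of them put
$$f'(x)=\delta\min\big\{1,\ (\min\{x-z,\,z+\ell-x\}-1)_+\big\},$$
and let $f=0$ on $(-\infty,0]$. Then $f'$ is nonnegative and $1$-Lipschitz, and it vanishes within distance one of every endpoint. In particular, $0\le f'\le\delta$ on $[z-1,z+\ell]$. Across this stage's interval, $f$ increases by at least $\delta\ell/2\ge a_i/1024$. Hence $f(x)\to\infty$ as $x\to\infty$.

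**The noise.** Start from $x_0=0$. Suppose that $i$ is a stage, $k\in I_i$ and $x_{k-1}\in[z-1,z+\ell)$. Use the $(\pi,y)$-oracle with $y=\delta$, unless the value $-\delta$ would carry the iterate beyond $z+\ell$. In that case use the smallest $y\in(0,\delta)$ for which the value $-y$ lands exactly at $z+\ell$, which exists by continuity.

In all other situations set $h_k=\mu_k$. An iterate that reaches $z+\ell$ thus stays there until the next stage.

**A good event.** Split $I_i$ into $K$ consecutive complete windows of length $n$, followed by a shorter remainder. Call a window *clean* if $\omega_k>\pi$ throughout it. Windows are clean independently, each with probability $(1-1/n)^n\ge1/4$.

Let $\tau_j$ be the last value of $\varepsilon_k$ in window $j$, and put
$$T_j=\sum_{l\le j}\tau_l,\qquad Z_j=\sum_{l\le j}\tau_l\mathbf 1\{\text{window }l\text{ is clean}\}.$$
By monotonicity, the sum of $\varepsilon_k$ over the first $j$ windows is at most $n(\varepsilon^\circ+T_{j-1})$. Similarly, $W\le\varepsilon^\circ+T_K$.

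By (F3), with probability at least $1-2e^{-i}$, all $j\le K$ satisfy
$$Z_j\ge\frac{T_j}8-i\varepsilon^\circ,\qquad\sum_{k\text{ in windows }1,\dots,j}\varepsilon_k\mathbf 1\{\omega_k\le\pi\}\le2T_{j-1}+(i+2)\varepsilon^\circ. \tag{12}$$
Since $i_0\ge2$, with probability at least $1/2$ this holds for all stages simultaneously.

**Each ramp is climbed.** Assume (12), and suppose that the stage starts at $z$ and does not reach $z+\ell$. As long as the iterate remains in $[z-1,z+\ell)$, every value returned by the oracle is $H$ or $-\delta$.

Consider a clean window. After $l$ of its steps, the covariance is at least $lq/(1+l^2q\delta^2)$. This follows by induction from $1/P_k\le1/(P_{k-1}+q)+\delta^2$ and $(l-1)^2+l\le l^2$. By (10), this lower bound is at least $lq/2$. Thus, if window $j$ is clean, it advances the iterate by at least
$$\tau_j\delta\sum_{l\le n}\frac{lq}2\ge\tau_jA.$$

Leftward steps occur only when $\omega_k\le\pi$, and have length at most $\varepsilon_k/H$. By (11) and (12), the displacement from $z$ after any step of window $j$ is at least
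$$AZ_{j-1}-\frac{2T_{j-1}+(i+2)\varepsilon^\circ}H\ \ge\ \Big(A-\frac{16}H\Big)Z_{j-1}-\frac{(17i+2)\varepsilon^\circ}H\ \ge\ \frac A2Z_{j-1}-1 .$$
By induction on the steps, the iterate never falls below $z-1$, so these estimates apply throughout the $K$ windows.

At the end of window $K$, the same calculation gives a displacement of at least $AZ_K/2-1$. Since $Z_K\ge(W-\varepsilon^\circ)/8-i\varepsilon^\circ\ge W/16$, this is at least $2\ell-1>\ell$. That contradicts the assumption that $z+\ell$ is not reached.

Hence, with probability at least $1/2$, every stage ends at its right endpoint, and $f(x_k)\to\infty$. Together with Sections C.1 and C.3, this proves Theorem 1(i). ∎
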